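# No Efficient Learner Compresses r-of-k Functions Much Better Than Boosting, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Boosting turns weak hypotheses into an accurate vote, and the small size of that vote is one reason it generalizes. If each weak hypothesis has error at most $1/2-\gamma$, then $O(\gamma^{-2}\log(1/\varepsilon))$ of them give training error $\varepsilon$ [10]. With one-sided error, greedy covering needs only $O(\gamma^{-1}\log(1/\varepsilon))$ [15, 17]. Hatano [14] connected the two rates. When false positives make up at most a fraction $\tau$ of the error, InfoBoost needs $O((\tau/\gamma^2+1/\gamma)\log(1/\varepsilon))$ weak hypotheses.

His application is to threshold functions with a large bias. The basic example is an *$r$-of-$k$ function*, which is true when at least $r$ of $k$ hidden variables are true, out of $N$ variables in all. For these functions boosting returns a vote of $O(rk\log(1/\varepsilon))$ variables [14, 16]. The factor $rk$ runs from $k$ for disjunctions to order $k^2$ for majorities.

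The target itself has only $k$ variables. Is the extra factor $r\log(1/\varepsilon)$ a weakness of boosting, or must every efficient learner pay it?

The classical lower bounds do not decide this. Freund's bound [10] lets an adversary supply the weak hypotheses. The hardness of set cover [8, 9] treats only $r=1$ and only counts variables. The hardness of sparse separation [3] requires a linear output. Such restrictions matter, because combining rules other than votes can save weak hypotheses [2, 23]. In our setting, greedily separating the positive–negative pairs among $m$ examples yields $O(k\log m)$ variables that determine every label in the sample. The question must therefore concern the total description length, including the combining rule. Hirahara [18] showed that short programs are NP-hard to find, but his targets come from secret sharing.

We show that the extra factor is essentially necessary **in every representation**: votes, trees, circuits, neural networks, or any other format that can be evaluated in polynomial time. Only worst-case assumptions are used.

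- **A sharp threshold for fixed $r$ (Theorem 3).** Unless NP = RP, the least length of a consistent hypothesis that an efficient algorithm can guarantee is
$$(1\pm o(1))\,C_r^{-1}\,k\ln m\,\log_2 N\quad\text{bits}.$$
Here $C_r$ is an explicit constant, with $C_1=1$ and $C_r^{-1}\sim 8r$. For a constant training error $\varepsilon$, the same holds with $1/\varepsilon$ in place of $m$, in the limit $\varepsilon\to0$.

- **Growing $r$, including majorities (Theorem 4).** Assume the randomized Exponential Time Hypothesis (ETH), and let $r=\Theta(k^\alpha)$ for a fixed rational $0<\alpha\le1$. No efficient algorithm can guarantee training error $0.49$ with $rk/\log^{O(1)}k$ bits. This holds even when $\log N$ is polylogarithmic in $k$. For majorities, the target then takes $\tilde O(k)$ bits, while efficient algorithms need $\tilde\Theta(k^2)$.

- **Private learning (Theorem 5).** Under the same assumption, efficient learners of majorities that satisfy pure differential privacy need $\tilde\Omega(k^2)$ examples. Without the time limit, $O(k\log N)$ examples suffice.

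The upper bounds are standard, and our contribution is the lower bounds. We make no claim about the sample complexity of learners that are neither private nor limited in output length.

## 2 Preliminaries

An example is a pair $(x,y)\in\{0,1\}^N\times\{0,1\}$, and a sample $S$ is a sequence of $m$ examples. We write $\mathrm{err}_D(h)$ for the error of $h$ under a distribution $D$, and $\widehat{\mathrm{err}}_S(h)$ for its training error. An $r$-of-$k$ function is $\mathbf 1[\sum_{i\in I}x_i\ge r]$ with $|I|=k$. It is a *majority* if $r=\lfloor k/2\rfloor+1$. The symbol $\log$ denotes the binary logarithm.

**Definition 1.** A *representation* is a polynomial-time algorithm that maps a binary string $\sigma$, the parameters $r,k$, and an instance $x$ to a label $h_\sigma(x)$.

An algorithm *achieves length $b$ at error $\varepsilon$* if the following holds. Given $r$, $k$, and any sample $S$ consistent with an $r$-of-$k$ function, it outputs with probability at least $2/3$ a string $\sigma$ with $|\sigma|\le b$ and $\widehat{\mathrm{err}}_S(h_\sigma)\le\varepsilon$. It is *efficient* if it runs in randomized polynomial time.

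**Definition 2.** A distribution $D$ over examples is *$(T,\varepsilon)$-hard* if every function of at most $T$ coordinates has error at least $\varepsilon$ under $D$.

Let $\nu=1/\ln\frac r{r-1}$ for $r\ge2$, and $\nu=0$ for $r=1$, so that $r-1\le\nu\le r$. Define
$$\psi(\mu)=\nu\ln\frac{\nu}{\mu}-\nu+\mu,\qquad C_r=\psi(r),\qquad b^*(\varepsilon)=\frac{k\ln(1/\varepsilon)\lceil\log N\rceil}{C_r},$$
where $\psi(\mu)=\mu$ if $\nu=0$. For $r\ge2$, the choice of $\nu$ gives $\psi(r-1)=C_r$ as well. The constant $C_r$ is the Chernoff information between Poisson distributions with means $r-1$ and $r$. We have $C_r\le C_1=1$ and $1/C_2\approx11.62$. Since $\nu=r-\frac12+O(1/r)$, we also have $1/C_r\sim8r$.

A *label cover* instance is a bipartite multigraph with an alphabet $\Sigma$, in which each edge $(u,v)$ carries a map $\pi:\Sigma\to\Sigma$. A labeling satisfies the edge if $\pi$ maps the label of the left endpoint $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies. We use two known results.

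**Theorem 1 ([8]).** Given a label cover instance of size $n_0$ with an alphabet of polynomial size, it is NP-hard to distinguish value $1$ from value at most $(\log n_0)^{-3}$.

**Theorem 2 ([6]; see [7, Theorem 6]).** A 3-CNF formula with $m_0$ clauses can be transformed in polynomial time into a 3-CNF formula $\Phi$ with $m_0\log^{O(1)}m_0$ clauses, in which each variable occurs $O(1)$ times. If the input is satisfiable, so is $\Phi$. Otherwise every assignment violates at least an absolute constant fraction of the clauses of $\Phi$.

We use randomized ETH in the following form: no bounded-error randomized algorithm decides 3-SAT with $m_0$ clauses in time $2^{o(m_0)}$.

## 3 Our Analysis

We begin with the upper bound. Randomized rounding [24] gives the same order of vote size as boosting, and it identifies the leading constant.

**Lemma 1.** For every $\eta>0$ there is $\varepsilon_0>0$ such that, for all $r\le k$ and $\varepsilon\le\varepsilon_0$, an efficient algorithm achieves length $(1+\eta)b^*(\varepsilon)$ with training error strictly below $\varepsilon$.

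*Proof.* By linear programming, find $w\ge0$ with $\sum_iw_i\le k$ such that $w\cdot x\ge r$ on positive examples and $w\cdot x\le r-1$ on negative ones. Let $\lambda=\ln(10/\varepsilon)/C_r$. Draw independent Poisson variables $n_i$ with means $\lambda w_i$, and predict $1$ when $\sum_in_ix_i>\lambda\nu$.

This sum is Poisson with mean $\lambda w\cdot x$. By the Poisson tail bounds, each example is misclassified with probability at most $e^{-\lambda C_r}=\varepsilon/10$. (For $r=1$, negative examples are never misclassified.) So the training error is below $\varepsilon$ with probability at least $0.9$.

By Chebyshev's inequality, $\sum_in_i\le\lambda k+4\sqrt{\lambda k}$ with probability at least $15/16$. Describe the hypothesis by its integer threshold and its list of variables, with repetitions. The length is $(1+o(1))b^*(\varepsilon)$ as $\varepsilon\to0$. ∎

For the lower bounds, we first convert hardness for functions of few coordinates into hardness for short descriptions. We do so by hiding each coordinate among random decoys.

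Let $D$ be a distribution with $n$ coordinates, and let $\theta\in[B]^n$. Define $D_\theta$, with $N=nB$ coordinates, as follows. Draw $(z,y)$ from $D$, set $x_{i,\theta_i}=z_i$ for each $i$, fill all other coordinates with independent fair bits, and output $(x,y)$. If $D$ is consistent with an $r$-of-$k$ function, then so is $D_\theta$.

The next proof uses the blockwise-density argument from communication complexity [12, 13].

**Lemma 2.** Let $D$ be $(T,\varepsilon)$-hard. Let $0<\xi,\zeta<1$ and $B^\xi\ge n/\zeta^2$. For every fixed hypothesis $h$ and uniformly random $\theta$,
$$\Pr_\theta[\mathrm{err}_{D_\theta}(h)<\varepsilon-\zeta]\le B^{-(1-\xi)T}.$$

*Proof.* Let $G$ be the set of such $\theta$, and suppose that $|G|>B^{n-(1-\xi)T}$. Draw $\theta$ uniformly from $G$. Take an inclusion-maximal set $J\subseteq[n]$ for which some value $\theta^*_J$ has probability at least $B^{-\xi|J|}$. The empty set qualifies, so $J$ exists. That probability is at most $B^{n-|J|}/|G|$, and hence $|J|<T$.

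Condition on $\theta_J=\theta_J^*$. By maximality, for every $I$ disjoint from $J$, each value of $\theta_I$ now has probability at most $B^{-\xi|I|}$.

Fix $z$. Relative to the uniform distribution, the blocks of $x$ outside $J$ have density
$$p(x)=\mathbf E_\theta\prod_{i\notin J}\bigl(1+(-1)^{x_{i,\theta_i}+z_i}\bigr).$$
With $\theta'$ an independent copy of $\theta$, and $x$ uniform,
$$\mathbf E_x\,p(x)^2=\mathbf E\prod_{i\notin J}(1+\mathbf 1[\theta_i=\theta_i'])=\sum_{I\subseteq[n]\setminus J}\Pr[\theta_I=\theta'_I]\le(1+B^{-\xi})^n\le1+2\zeta^2 .$$
So these blocks are within total variation distance $\zeta$ of uniform.

Replace them by uniform bits. The prediction of $h$ becomes a randomized function of $z_J$, and so it has error at least $\varepsilon$. Therefore $\mathbf E_\theta\,\mathrm{err}_{D_\theta}(h)\ge\varepsilon-\zeta$, which contradicts $\theta\in G$. ∎

**Lemma 3.** Let $D$ be $(T,\varepsilon+2\zeta)$-hard, and let $\xi,\zeta,B$ be as in Lemma 2. Suppose that
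$$b=(1-\xi)T\log B-5\ge0,\qquad m\ge 2(\varepsilon+\zeta)(b+5)/\zeta^2 .$$
Fix a representation. Draw $\theta$ uniformly, and then draw $m$ examples from $D_\theta$. With probability at least $7/8$, no hypothesis of length at most $b$ has training error at most $\varepsilon$.

*Proof.* There are fewer than $2^{b+1}$ such hypotheses. By Lemma 2, all of them have true error at least $\varepsilon+\zeta$, except with probability $1/16$. In that case, the Chernoff bound shows that each has training error at most $\varepsilon$ with probability at most
$$\exp\bigl(-\zeta^2m/(2(\varepsilon+\zeta))\bigr)\le e^{-b-5}.$$
A union bound finishes the proof. ∎

It remains to construct hard distributions. For fixed $r$ we adapt Feige's multi-prover construction [9].

**Lemma 4.** Fix $r\ge1$ and $0<\xi\le1/8$. There are $\varepsilon_0>0$ and a polynomial-time reduction with the following properties. It maps a label cover instance of size $n_0$ to a sampler for a distribution $D$ with $n\ge n_0$ coordinates, together with an integer $k\le n$.

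(i) If the value is $1$, then $D$ is consistent with an $r$-of-$k$ function.

(ii) If the value is at most $(\log n_0)^{-3}$ and $n_0$ is large, then for every $\varepsilon\in[n^{-2/\xi},\varepsilon_0]$, the distribution $D$ is $(\lambda k,3\varepsilon)$-hard, where $\lambda=(1-4\xi)\ln(1/\varepsilon)/C_r$.

*Proof.* Replace each left vertex by as many copies as its degree, and let a random constraint use a random copy. The value is unchanged, and the left endpoint is now uniform on the set $U$ of copies.

Let $q>r$ be a constant chosen below. The coordinates are the triples $(i,u,a)\in[q]\times U\times\Sigma$, padded with zero coordinates if needed. Put $k=q|U|$. An example is drawn as follows.

1. Draw the right endpoint $v$ of a random constraint. Then draw $q$ independent constraints $(u_i,\pi_i)$ conditioned on $v$.
2. Draw a fair bit $y$. Independently for each $\omega\in\Sigma$, draw a uniform subset $Q_\omega\subseteq[q]$ of size $r-1+y$.
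3. Set $z_{i,u,a}=1$ exactly when $u=u_i$ and $i\in Q_{\pi_i(a)}$.

If a labeling $(a_u)$ satisfies all constraints, the $k$ coordinates $(i,u,a_u)$ sum to $r-1+y$. This proves (i).

For (ii), first consider predicting $y$ from $M$ independent bits, each with mean $(r-1+y)/q$. Given the number of ones, their arrangement carries no information about $y$. So the error is at least half the smaller of the two probabilities of seeing exactly $\lfloor M\nu/q\rfloor$ ones.

By Stirling's formula, these probabilities are
$$\exp\bigl(-M\,\mathrm{KL}(\nu/q\,\|\,\mu/q)+o(M)\bigr),\qquad \mu\in\{r-1,r\},$$
where KL is the binary relative entropy. Also $q\,\mathrm{KL}(\nu/q\|\mu/q)\to\psi(\mu)\le C_r$ as $q\to\infty$. We can therefore fix $q$ so that, for all large $M$, the error is at least
$$\exp(-(1+\xi)C_rM/q).\tag{1}$$

Now let $J$ be a set of at most $\lambda k$ coordinates. Put $L_{i,u}=\{a:(i,u,a)\in J\}$ and $M=\lfloor(1+\xi)\lambda q\rfloor$. The variable $X=\sum_i|L_{i,u_i}|$ has mean at most $\lambda q$. By Markov's inequality, $\Pr[X\le M]\ge\xi/2$.

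Fix $i\ne i'$. Let $p$ be the probability that $X\le M$ and that the sets $\pi_i(L_{i,u_i})$ and $\pi_{i'}(L_{i',u_{i'}})$ meet. Consider the following random labeling, in which empty lists give arbitrary labels.

- Each $u$ receives a random member of $L_{i,u}$.
- Each $v$ draws a constraint $(u',\pi')$ conditioned on $v$, and receives the image under $\pi'$ of a random member of $L_{i',u'}$.

It satisfies an expected fraction at least $p/M^2$ of the constraints. As $M=O(\log n_0)$, we get $p=o(1)$.

Thus, with probability at least $\xi/4$, we have $X\le M$ and the $q$ projected lists are disjoint. Given such constraints, $z_J$ is determined by at most $M$ bits $\mathbf 1[i\in Q_\omega]$ with distinct $\omega$. Given $y$, these bits are independent with mean $(r-1+y)/q$. By (1), every function of $z_J$ has error at least
$$\frac\xi4\,\varepsilon^{(1+\xi)^2(1-4\xi)}\ge\frac\xi4\,\varepsilon^{1-2\xi}\ge3\varepsilon,$$
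provided that $\varepsilon_0$ is small enough. ∎

Combining these lemmas gives the sharp threshold.

**Theorem 3.** Fix $r\ge1$ and $0<\eta<1$. There is $\varepsilon_0>0$ such that the following hold for every constant $0<\varepsilon\le\varepsilon_0$.

(i) An efficient algorithm achieves length $(1+\eta)b^*(\varepsilon)$ at error $\varepsilon$. For $m\ge1/\varepsilon_0$, one achieves length $(1+\eta)b^*(1/m)$ at error $0$.

(ii) Unless NP = RP, no efficient algorithm, in any representation, achieves length $(1-\eta)b^*(\varepsilon)$ at error $\varepsilon$. Nor does any achieve length $(1-\eta)b^*(1/m)$ at error $0$.

*Proof.* Part (i) follows from Lemma 1.

For (ii), choose $\xi\le\eta/8$ with $1/\xi$ an integer, and apply Lemma 4 to the instances of Theorem 1. For the claim about error $0$, put $\varepsilon=n^{-2/\xi}$. In both cases use Lemma 3 with
$$T=\lambda k,\qquad \zeta=\varepsilon,\qquad B=\lceil(n/\varepsilon^2)^{1/\xi}\rceil,\qquad m=\lceil4(b+5)/\varepsilon\rceil .$$
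The resulting sample has polynomial size.

Since $N=nB\le B^{1+\xi}/2$, we have $\lceil\log N\rceil\le(1+\xi)\log B$. For large $n$ it follows that
$$b\ge\frac{(1-\xi)(1-4\xi)}{1+\xi}\,b^*(\varepsilon)-5\ge(1-7\xi)\,b^*(\varepsilon).$$
In the case of error $0$, we also have $b=O(n\log^2n)$. Hence $m\le n^2/\varepsilon=\varepsilon^{-(1+\xi)}$, and so $b\ge(1-8\xi)b^*(1/m)$.

Run the supposed algorithm on the sample, stopping it at its time bound. Accept if its output has length at most $b$ and training error at most $\varepsilon$. Instances of value $1$ are accepted with probability at least $2/3$. By Lemma 3, instances of small value are accepted with probability at most $1/8$. Thus NP ⊆ BPP, which implies NP = RP. ∎

## 4 Learning Threshold Functions With Large Thresholds

In Lemma 4 the sparsity $k$ grows with the instance while $r$ stays fixed. For a majority, we need $k$ coordinates that determine the label in the satisfiable case, while in the unsatisfiable case no set of nearly $k^2$ coordinates says anything noticeable about it.

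We first build a constraint system on $2K$ nodes that resists lists of nearly $K$ labels per node. We then use it to spread the bit $y$ thinly over many nodes.

### 4.1 A constraint system that resists long lists

The system is a variant of those of Dinur and Manurangsi [7]. It uses birthday repetition [1] and biclique counting [21]. We add a Reed–Solomon code to obtain a strong form of smoothness in the sense of [20].

Let $\Phi$ be the formula from Theorem 2, with $n_0$ clauses. Put
$$t=\lfloor n_0^{1/30}\rfloor,\qquad d=t^6,\qquad w=\lceil6n_0/d^2\rceil .$$
Throughout this section, $t$ is sufficiently large.

**The grid.** Assign each clause to a random one of $d$ rows, and each variable to a random one of $d$ columns. Each occurrence of a variable in a clause then lies in a cell. The number of occurrences in a given cell has mean at most $3n_0/d^2$. Its variance is $O(n_0/d^2)$, since each occurrence is placed independently of all but $O(1)$ others. By Chebyshev's inequality, every cell holds at most $w$ occurrences, except with probability $O(d^4/n_0)=o(1)$. We assume that this holds.

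Encode the truth values of the occurrences in a cell as an element of the field $\mathbb F$ of size $2^w$. Extend the grid to $2d$ rows and $2d$ columns. A *codeword* is the evaluation of a polynomial of degree less than $d$ at $2d$ fixed points of $\mathbb F$. An *answer* for a row or column is a codeword, subject to two rules.

- For a row $i\le d$, its first $d$ entries must satisfy every clause of that row.
- For a column $j\le d$, its first $d$ entries must give the same value to all occurrences of each variable of that column.

Every row and column has at least one answer.

If $\Phi$ is satisfiable, bivariate interpolation gives answers that coincide in every cell. Otherwise, any column answers define an assignment that violates $\Omega(n_0)$ clauses. Each such clause has an occurrence on which the row and column answers differ, so they differ in $\Omega(n_0/w)=\Omega(d^2)$ cells. Fix a constant $0<\kappa\le1/2$ such that, in this case, they always differ in at least a fraction $2\kappa$ of the $(2d)^2$ cells.

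**Questions and labels.** Let $R=\lceil4d/(\kappa t)\rceil$. A *row question* is a sequence of $R$ row indices, and a *label* for it is a sequence of answers for those rows. Column questions and their labels are defined in the same way. The label set $\Sigma_u$ of a question $u$ has size at most $2^\ell$, where $\ell=Rdw=O(t^{29})$.

For questions $u,v$ of opposite kinds, let $\pi_{uv}(a)\in\mathbb F^{R\times R}$ be the array of values that $a\in\Sigma_u$ gives to the cells where $u$ and $v$ cross. Labels $a\in\Sigma_u$ and $a'\in\Sigma_v$ *agree* if $\pi_{uv}(a)=\pi_{vu}(a')$.

Questions of one kind *cover* if together they miss less than a fraction $\kappa$ of the $2d$ indices. A union bound over the missed set gives
$$\Pr[t\text{ independent uniform questions fail to cover}]\le2^{2d}(1-\kappa)^{Rt}\le2^{-3d}.\tag{2}$$
Covering questions contain more than $d$ indices. So once their labels are fixed, each opposite question has **at most one** label that agrees with them all.

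**Lemma 5.** Suppose that $\Phi$ is unsatisfiable. Give every row question a list of at most $P$ labels, and every column question a list of at most $P'$ labels. The lists of an independent uniform row question and column question contain an agreeing pair with probability at most $PP'2^{-t^4}$.

*Proof.* By choosing random members of the lists, it suffices to treat one label per question. Let $s$ be the probability of agreement. By two applications of Jensen's inequality, $t$ random row questions and $t$ random column questions agree in all $t^2$ pairs with probability at least $s^{t^2}$.

In this event the two groups cannot both cover. If they did, choose for each covered row and column one of the answers given to it, and choose the remaining answers arbitrarily. The answers would differ in less than a fraction $2\kappa$ of the cells, which is impossible.

By (2), $s^{t^2}\le2^{1-3d}$, and hence $s\le2^{-d/t^2}=2^{-t^4}$. ∎

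Now put $K=2^t$ and $\Lambda=\lfloor K/t^{40}\rfloor$. Create $K$ *row nodes* and $K$ *column nodes*, each holding an independent uniform question of its kind. Nodes inherit the label sets and maps of their questions.

Given lists $L_v\subseteq\Sigma_v$, call a node $u$ *exposed* if some single label of $u$ agrees with a member of $L_v$ for at least $K/2$ opposite nodes $v$.

**Lemma 6.** Suppose that $\Phi$ is unsatisfiable. With probability $1-o(1)$, the following hold simultaneously for all families of lists of size at most $\Lambda$.

(a) For each node $u$, the map $\pi_{uv}$ is injective on $L_u$ for all but at most $K/t^3$ opposite nodes $v$.

(b) At most $K/t^3$ nodes of each kind are exposed.

*Proof.* (a) Distinct codewords coincide in fewer than half of their positions. So, for a fixed question at $u$ and a fixed list, a random $v$ fails to be injective with probability at most $K^22^{-R}$. At least $K/t^3$ nodes fail with probability at most
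$$(K^32^{-R})^{K/t^3}\le2^{-K/t^3}.$$
There are $2K$ nodes, and each has at most $(2^\ell+1)^\Lambda=2^{O(K/t^{10})}$ lists. A union bound proves (a).

(b) By (2), every $t$ distinct nodes of the same kind cover, except with probability $2K^t2^{-3d}=o(1)$. By symmetry it suffices to treat row nodes. We show that many exposed nodes force a certain configuration, and then that this configuration is unlikely to exist.

*The configuration.* Let $A$ be a set of more than $K/t^3$ exposed row nodes, with witnessing labels $a_u$. Whenever $a_u$ agrees with a member of $L_v$, create an edge $(u,v)$ and assign one such member to it. There are at least $K|A|/2$ edges.

Form $Z\subseteq A$ by keeping each node independently with probability $p=16t\Lambda/|A|$. Discard an edge if its assigned label agrees with fewer than $t$ of the labels $(a_u)_{u\in Z}$. If a label is assigned to $g$ edges, the expected number of them discarded is at most
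$$g\Pr[\mathrm{Bin}(g-1,p)<t]=p^{-1}\,\mathbf E\bigl[X\mathbf 1[X\le t]\bigr]\le t/p,\qquad X\sim\mathrm{Bin}(g,p).$$
So the expected total number discarded is at most $K\Lambda t/p=K|A|/16$.

By Markov's inequality, some $Z$ with $|Z|\le64t\Lambda$ leaves at least $K|A|/4$ edges. Then at least $|A|/8$ row nodes retain at least $K/8$ edges each. We can therefore greedily choose $j=\lceil K/t^4\rceil$ node-disjoint stars among the retained edges, each with a center in $A\setminus Z$ and $t+1$ leaves.

*Its probability.* Fix a set $Z$ of at most $64t\Lambda$ row nodes. Condition on their questions, assuming that every $t$ of them cover, and fix their labels. For each possible column question $v$, let $M_v$ be the set of its labels that agree with at least $t$ of the fixed labels. By the uniqueness noted after (2), $|M_v|\le K^t$.

Call a tuple $(u;v_0,\dots,v_t)$ *special* if $v_1,\dots,v_t$ cover and some label of $u$ agrees with a member of each $M_{v_i}$. When every $t$ distinct column nodes cover, each star found above is special.

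Fix covering questions $v_1,\dots,v_t$. By uniqueness again, each row question has at most $K^{t^2}$ labels that agree with members of all of $M_{v_1},\dots,M_{v_t}$. Apply Lemma 5 to $u$ and $v_0$. It shows that a tuple of independent questions is special with probability at most $K^{t^2+t}2^{-t^4}$.

Disjoint tuples outside $Z$ are independent. So $j$ disjoint special tuples exist outside $Z$ with probability at most
$$\bigl(K^{t+2}K^{t^2+t}2^{-t^4}\bigr)^j\le2^{-K/t^4}.$$
There are at most $(K2^\ell+1)^{64t\Lambda}=2^{O(K/t^9)}$ choices of $Z$ and its labels. A union bound proves (b). ∎

### 4.2 Hiding the label

We now attach an integer to each label, in such a way that the integers of a fully agreeing labeling sum to $y$. Integrality is the main obstacle here, because a learner could average many coordinates and then round away the noise. We prevent this with discrete Gaussians whose real centers are hidden, using the smoothing phenomenon from lattice cryptography [22].

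For real $c$, let $\Gamma(c)$ be the distribution on the integers whose mass at $j$ is proportional to $\exp(-\pi(j-c)^2/t^2)$.

**Lemma 7.** (a) Let $g\sim\Gamma(c)$, $s\sim\Gamma(\mu)$ and $s'\sim\Gamma(\mu')$ be independent. For every real $\phi$, replacing $(c,\mu,\mu')$ by $(c-\phi,\mu-\phi,\mu'+\phi)$ changes the law of $(s-g,\,s'+g)$ by $O(e^{-t^2})$ in total variation.

(b) The Bhattacharyya coefficient $\sum_j\sqrt{\Gamma(0)(j)\,\Gamma(\phi)(j)}$ is at least $1-\phi^2-O(e^{-t^2})$.

*Proof.* For $a\ge1$ and every real $c$, Poisson summation gives
$$\sum_{j\in\mathbb Z}e^{-\pi(j-c)^2/a^2}=a\bigl(1+O(e^{-\pi a^2})\bigr).\tag{3}$$

(a) Fix an outcome $(x,x')$, and put $X=x-(\mu-c)$ and $X'=x'-(\mu'+c)$. Up to a factor $1+O(e^{-t^2})$, its probability is
$$t^{-3}\sum_{j\in\mathbb Z-c}\exp\Bigl(-\frac{\pi}{t^2}\bigl[j^2+(X+j)^2+(X'-j)^2\bigr]\Bigr).$$
The bracket equals
$$3\Bigl(j+\frac{X-X'}3\Bigr)^2+X^2+X'^2-\frac{(X-X')^2}3 .$$
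By (3) with $a=t/\sqrt3$, the probability is a function of $(X,X')$ alone, up to a factor $1+O(e^{-t^2})$. The replacement does not change $X$ or $X'$.

(b) Use $\frac12(j^2+(j-\phi)^2)=(j-\phi/2)^2+\phi^2/4$ together with (3). The coefficient is $(1+O(e^{-t^2}))\,e^{-\pi\phi^2/(4t^2)}$. ∎

Take a complete binary tree of height $t$, which has $K$ leaves. Call its vertices and edges *main*. Attach $4t$ further *pendant* children to each main vertex. We call the vertices of the resulting tree *positions*, to distinguish them from nodes. Figure 1 defines the distribution $D$.

> **Sampler for $D$**
>
> **Given:** the nodes, their label sets $\Sigma_u$, and the maps $\pi_{uv}$;
>
> **begin**
>
> 1. Draw a fair bit $y$;
> 2. Place an independent uniform node $u(p)$ at each position $p$, using row nodes at even depths and column nodes at odd depths;
> 3. **For** each edge $e$ **do**
>
>    a) Draw $c_e$ uniformly from $[0,t^2]$ if $e$ is main, and set $c_e=0$ otherwise;
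>
>    b) Draw $g_{e,\omega}\sim\Gamma(c_e)$ independently for each $\omega\in\mathbb F^{R\times R}$;
>
>    **end-for**
> 4. For each position $p$ and each $a\in\Sigma_{u(p)}$, let
> $$Y_{p,a}=y\,\mathbf 1[p\text{ is the root}]+\sum_{e=\{p,p'\}}\pm\, g_{e,\,\pi_{u(p)u(p')}(a)},$$
> with sign $+$ if $p$ is the child in $e$, and $-$ if it is the parent;
> 5. Let $\bar Y_{u,a}=\sum_{p:\,u(p)=u}Y_{p,a}$. If some $|\bar Y_{u,a}|>t^{21}$, output the all-zero instance with label $0$ and stop;
> 6. Output $(z,y)$, where $z_{u,a,i}=\mathbf 1[\bar Y_{u,a}\ge i]$ for integers $-t^{21}<i\le t^{21}$;
>
> **end.**

*Figure 1: The hard distribution for majorities.*

The sampler stops in Step 5 with probability $o(1)$, for the following reasons.

- There are at most $10Kt$ positions. So no node occupies more than $t^2$ of them, except with probability $2K(10e/t)^{t^2}$.
- Each of the $2^{O(t^{29})}$ Gaussian variables is within $t^{17}$ of its center, except with probability $e^{-t^{32}}$.

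When both events hold, $|\bar Y_{u,a}|\le t^2(4t+3)(t^{17}+t^2)+1\le t^{21}$.

With finite precision, the sampler runs in time $2^{O(t^{29})}$ and has total variation error $o(1)$. This does not affect the next lemma, whose first part holds for arbitrary integers $g_{e,\omega}$.

**Lemma 8.** Let $k_0=4Kt^{21}$ and $T_0=K\Lambda/t^3$.

(i) If $\Phi$ is satisfiable, then $D$ is consistent with a majority of $k_0$ coordinates.

(ii) If the conclusions of Lemma 6 hold, then $D$ is $(T_0,\frac12-o(1))$-hard.

*Proof.* (i) Take labels $a_u$ that agree on all opposite pairs of nodes. The two contributions of every edge cancel, so $\sum_u\bar Y_{u,a_u}=y$. Also $\sum_iz_{u,a,i}=\bar Y_{u,a}+t^{21}$. Hence the $k_0$ coordinates $(u,a_u,i)$ sum to $k_0/2+y$. The example output in Step 5 is consistent with the same majority.

(ii) We may omit the stop in Step 5, at a cost of $o(1)$. Fix a set $J$ of at most $T_0$ coordinates, and let $L_u$ be the set of labels of $u$ that occur in $J$. Call $Y_{p,a}$ *observed* if $a\in L_{u(p)}$. The placement of the nodes and the observed values determine $z_J$. It therefore suffices to show that their joint laws for $y=0$ and $y=1$ are at total variation distance $o(1)$.

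*Step 1: most observed values contain private noise.* Call a node $u$ *heavy* if $|L_u|>\Lambda$. At most $K/t^3$ nodes are heavy. We apply Lemma 6 to the family in which heavy lists are replaced by empty lists.

Call a main edge with nodes $u,v$ *clean* if neither node is heavy, $\pi_{uv}$ is injective on $L_u$, and $\pi_{vu}$ is injective on $L_v$. By Lemma 6(a), each main edge is clean with probability $1-O(t^{-3})$.

Call a main position $p$ *masked* if $u(p)$ is not heavy and each observed value at $p$ contains a pendant variable that occurs in no other observed value.

Suppose that $u=u(p)$ is neither heavy nor exposed, and let $a\in L_u$. A pendant child with node $v$ supplies such a variable for $Y_{p,a}$ whenever

- $v$ is not heavy,
- $\pi_{uv}$ is injective on $L_u$, and
- $a$ agrees with no member of $L_v$.

This has probability at least $\frac12-2t^{-3}\ge\frac13$, independently for the $4t$ children. So some $a\in L_u$ lacks such a variable with probability at most $K(2/3)^{4t}=O(t^{-3})$. By Lemma 6(b), each main position is thus masked with probability $1-O(t^{-3})$.

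Call a leaf of the binary tree *good* if all positions on its path from the root are masked and all edges on that path are clean. Each leaf is good with probability $1-O(t^{-2})$. By Markov's inequality, the number $G$ of good leaves is at least $K/2$ with probability $1-o(1)$. Fix such a placement, and let $\mathcal T$ be the union of the paths to good leaves.

For each observed $Y_{p,a}$ with $p\in\mathcal T$, designate one pendant variable that occurs in no other observed value. Let $s_{p,a}$ be its signed contribution to $Y_{p,a}$. By symmetry, $s_{p,a}\sim\Gamma(0)$.

Let $P(c,\mu)$ be the law of the observed values when $y=0$, the main edges have centers $c=(c_e)$, and each $s_{p,a}$ is instead drawn from $\Gamma(\mu_p)$. Adding $1$ to a sample of $\Gamma(0)$ gives exactly $\Gamma(1)$. So, given $c$, the laws for $y=0$ and $y=1$ are $P(c,0)$ and $P(c,\mathbf 1_{\rm root})$.

*Step 2: a shift can be moved along an edge.* Let $e$ be an edge of $\mathcal T$ with parent $p$ and child $p'$. Since $e$ is clean, each $g_{e,\omega}$ occurs in at most one observed value at $p$ and at most one at $p'$.

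The variables of $e$ that occur in observed values, together with the designated variables at $p$ and $p'$, therefore split into at most $2\Lambda$ independent groups. Each group affects the observed values only through a pair $(s-g,\,s'+g)$, or through one entry of such a pair. By Lemma 7(a), for all $c,\mu,\phi$,
$$d_{TV}\bigl(P(c,\mu),\,P(c-\phi\mathbf 1_e,\ \mu-\phi\mathbf 1_p+\phi\mathbf 1_{p'})\bigr)=O(Ke^{-t^2}).\tag{4}$$

*Step 3: spread the shift over the good leaves.* Let $f_e$ be the fraction of good leaves that lie below the main edge $e$. Apply (4) with $\phi=f_e$ to each of the at most $2K$ edges of $\mathcal T$. Since $f$ is a unit flow from the root to the good leaves,
$$d_{TV}\bigl(P(c,\mathbf 1_{\rm root}),\,P(c-f,\mu^*)\bigr)=O(K^2e^{-t^2})=o(1),$$
where $\mu^*$ equals $1/G$ at good leaves and $0$ elsewhere.

Replacing $\mu^*$ by $0$ moves the centers of at most $\Lambda G$ independent variables by $1/G$ each. By Lemma 7(b), the two product laws have Bhattacharyya coefficient at least
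$$1-\Lambda/G-O(K^2e^{-t^2})=1-o(1).$$
Hence $d_{TV}\bigl(P(c-f,\mu^*),P(c-f,0)\bigr)=o(1)$. Both estimates are uniform in $c$.

Finally, $f$ does not depend on $c$, and $\sum_ef_e=t$. So the laws of $c$ and $c-f$ are at distance at most $\sum_ef_e/t^2=1/t$. Averaging over $c$ completes the proof. ∎

From Lemmas 3 and 8 we obtain the second main theorem. We have not optimized the powers of the logarithms.

**Theorem 4.** Assume randomized ETH. Fix $0<\varepsilon<1/2$ and a rational $0<\alpha\le1$. No efficient algorithm, in any representation, achieves length $rk/\log^{87}k$ at error $\varepsilon$. This holds even on instances with $r=\Theta(k^\alpha)$ and $\log N\le\log^{30}k$. For $\alpha=1$, it holds even when the target is a majority.

*Proof.* Take $W=\lceil k_0^{1/\alpha-1}\rceil$ disjoint copies of the coordinates of $D$. Let $D'$ choose a uniform copy, draw an example from $D$ on it, and set all other copies to zero. Put $k=Wk_0$ and $r=k_0/2+1$.

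If $\Phi$ is satisfiable, then $D'$ is consistent with an $r$-of-$k$ function, which is a majority when $\alpha=1$.

Suppose that $\Phi$ is unsatisfiable, and let $T=WT_0/t$. A set of at most $T$ coordinates has more than $T_0$ coordinates in at most a fraction $1/t$ of the copies. By Lemmas 6 and 8, with probability $1-o(1)$ the distribution $D'$ is $(T,\frac12-o(1))$-hard. Moreover, since $\log k\ge t$,
$$T=\Theta(WK^2/t^{44})=\Theta(rk/t^{86})\ge2rk/\log^{87}k.\tag{5}$$

Use Lemma 3 with $\xi=1/2$, $\zeta=(1/2-\varepsilon)/3$ and $B=\lceil n^2/\zeta^4\rceil$, where $n=2^{O(t^{29})}$ is the number of coordinates of $D'$. Then $b\ge T-5\ge rk/\log^{87}k$, and $\log N=O(t^{29})\le\log^{30}k$.

Run the supposed algorithm on the resulting sample. Accept if its output has length at most $b$ and training error at most $\varepsilon$. Satisfiable formulas are accepted with probability at least $2/3-o(1)$, and unsatisfiable ones with probability at most $1/8+o(1)$. The total time is
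$$2^{O(t^{29})}=2^{O(n_0^{29/30})}=2^{o(m_0)},$$
which contradicts randomized ETH. ∎

Table 1 collects the bounds. The upper bounds all come from Lemma 1. In the last two columns a polylogarithmic gap remains, and we have not determined the dependence on $\varepsilon$.

| | $r=1$ (one-sided) | fixed $r$ (nearly one-sided) | $r=\Theta(k^\alpha)$ | majority (two-sided) |
|---|---|---|---|---|
| Length | $(1\pm o(1))\,k\ln m\log N$ | $(1\pm o(1))\,C_r^{-1}k\ln m\log N$ | $\tilde\Theta(rk)$ | $\tilde\Theta(k^2)$ |
| Training error | $0$ | $0$ | constant in $(0,\frac12)$ | constant in $(0,\frac12)$ |
| Assumption | NP ≠ RP | NP ≠ RP | randomized ETH | randomized ETH |

*Table 1: The least description length that an efficient algorithm can guarantee, in any representation. The last two columns take $\log N\le\log^{30}k$.*

## 5 Learning With Privacy

Lemma 2 says that a hypothesis chosen without knowledge of $\theta$ succeeds with exponentially small probability. It therefore also limits learners whose outputs are long but depend only weakly on the data.

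A learner is *private* if, on every sample, changing one example changes the probability of any set of outputs by a factor of at most $e$. This is pure differential privacy with parameter $1$. It *learns to error $\varepsilon$* if, given independent examples from any distribution consistent with a target, it outputs a hypothesis of true error at most $\varepsilon$ with probability at least $2/3$.

For constant $\varepsilon$, the exponential mechanism privately learns $r$-of-$k$ functions from $O(k\log N)$ examples [19]. Computational gaps in sample size are known for private sparse mean estimation under an average-case assumption [11], and from NP-hardness for concept classes built from NP certificates [5]. We obtain a gap for majorities under a worst-case assumption, using the group-privacy argument of [4].

**Theorem 5.** Assume randomized ETH, and fix $0<\varepsilon<1/2$. No polynomial-time private learner, in any representation, learns majorities of $k$ variables to error $\varepsilon$ from $k^2/(2\log^{87}k)$ examples. This holds even when $\log N\le\log^{30}k$.

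*Proof.* Use $D'$, $B$ and $\zeta$ from the proof of Theorem 4, with $\alpha=1$. Draw $\theta$, and run the learner on $m\le k^2/(2\log^{87}k)$ examples from $D'_\theta$. By (5), $m\le T/2$.

If $\Phi$ is satisfiable, the output has error at most $\varepsilon$ with probability at least $2/3$.

Otherwise, with probability $1-o(1)$, the distribution $D'$ is $(T,\varepsilon+2\zeta)$-hard. Let $S_0$ be a fixed sample of size $m$. The learner's output on $S_0$ is independent of $\theta$. By Lemma 2, it has error below $\varepsilon+\zeta$ under $D'_\theta$ with probability at most $B^{-T/2}\le2^{-T}$. By privacy, replacing $S_0$ with the actual sample multiplies this probability by at most $e^m$. The result is at most $e^{T/2}2^{-T}=o(1)$.

Estimating the error to within $\zeta/3$ on fresh examples distinguishes the two cases. The total time is again $2^{o(m_0)}$, a contradiction. ∎
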